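# Reformulations as Preconditioners for Infinite Horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted dynamic programs (DPs) with bounded costs, countably many states and finitely many actions. Brown and Haugh (2017) obtain lower bounds for such problems from reformulations, which replace the transition probabilities with more convenient ones. We show that any reformulation can be used to solve the original DP, provided its error in squared Hellinger distance is bounded by a known function of the state and action. Let $H$ be the effective horizon, and let $D$ be a known bound on the total of these errors accumulated by an optimal policy from any state. Accuracy $\varepsilon$ takes $O((D+2)\log(D+2)\log(H/\varepsilon))$ rounds. Each round uses at most two Bellman backups of the true model and one approximate solution of the reformulation with modified costs and discounting. For $D\ge1$, this is optimal up to the factor $\log(D+2)$ among methods that access the true model only through approximate backups. When the reformulation is uncontrolled, we obtain a simulation algorithm whose number of calls is independent of the state space and is quasi-polynomial in $H$ and $1/\varepsilon$ for polylogarithmic $D$. We give a nearly matching lower bound. Finally, if the distances between the transition laws of different actions can be evaluated, it suffices that an uncontrolled formulation close to all near-optimal policies exists: the algorithm can find one.

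*Keywords:* infinite horizon dynamic programs, information relaxations, subsolutions, Hellinger distance, nested simulation.

## 1. Introduction

A dynamic program (DP) that is hard to solve often lies close to one that is much easier. Prices may respond only slightly to a trader's orders, or a controller may exert only a weak force on a noisy system. Brown and Haugh (2017; hereafter BH) use such neighboring models to bound performance. They change the transition probabilities, correct for the change with likelihood ratios, and apply an information relaxation to the resulting *reformulation*. Their strong duality theorem shows that every reformulation can give a tight bound, but the penalty that achieves this is built from the optimal value function. This leaves two questions. When does a tractable reformulation make the original DP tractable? And how should the reformulation be chosen?

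We answer the first question in terms of one quantity. In each period, take a bound on the squared Hellinger distance between the true and the reformulated transition, and add these bounds along the trajectory of an optimal policy. We call the expected total the *divergence*, $D$. Our main result, Theorem 3.1, solves the original DP in a number of rounds that is nearly linear in $D$ and only logarithmic in the effective horizon $H$ and the inverse accuracy. Each round solves the reformulation with new costs and with discounting that depends on states and actions. The reformulation may depend on actions in any way, and no absolute continuity is needed. We also show that the number of rounds is nearly optimal.

It matters that the distance is squared. A model whose transition probabilities all have relative error $H^{-1/2}$ has divergence at most one, so logarithmically many rounds suffice. The guarantee for the closest earlier method, operator splitting value iteration, requires errors of order $1/H$. Time discretizations of drift control produce exactly the larger scale.

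We then apply the result to *uncontrolled* formulations, whose transitions do not depend on actions. Here each round reduces to a fixed number of perfect information bounds with one state per period. For $D\ge2$ and a fixed number of actions, the optimal cost can be estimated with
$$(H/\varepsilon)^{O(D\log D\,\log(H/\varepsilon))}$$
simulation calls, with no assumption on dimension, smoothness or convexity. In effect, the divergence replaces the horizon in the exponent of the sparse sampling bound of Kearns, Mansour, and Ng (2002).

For uncontrolled formulations we also answer the second question. Measured by the largest divergence over all policies, following a suitable deterministic policy is within a factor of four of the best uncontrolled formulation. A version of this policy can be computed by simulation when the distances between actions are available.

The main idea is to stop correcting with likelihood ratios. We pay for the change of model with a little extra absorption, and we pass the resulting value function through a convex quadratic. The convexity earns a variance term that cancels the first-order effect of the model error.

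### 1.1. Literature Review and Outline

Information relaxation duality for general DPs is due to Brown, Smith, and Sun (2010) and Rogers (2007), who introduced uncontrolled formulations. BH allow reformulations that depend on actions, and they show that a penalty built from a subsolution gives a bound at least as good as that subsolution. Chen, Ma, Liu, and Yu (2024) iterate such improvements and prove convergence in a number of steps proportional to the horizon. For optimal stopping, Chen and Goldberg (2018) obtain a rate independent of the horizon. Our Lemma 4.1 is in the spirit of their analysis and of the prophet inequality of Hill and Kertz (1983).

The closest precedent for Theorem 3.1 is operator splitting value iteration (Rakhsha et al. 2022), which also alternates true backups with solutions of an approximate model. Its sup-norm contraction bound is of order $H$ times the total variation error of the model. The bound for the model correction method of Rakhsha et al. (2024) likewise contains $H$ times the square root of a relative entropy. Our method adds absorption and the quadratic correction to the splitting step. It converges for every model error, and its rate depends on $H$ times the *squared* distance.

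Several ingredients are known. Value iteration up to a stopping time goes back to Wessels (1977); see also Efroni et al. (2018). Limiting the number of departures from a heuristic is the idea of limited discrepancy search (Harvey and Ginsberg 1995). Bounding a difference of means by a variance and a Hellinger distance is a standard step in second-order analyses of reinforcement learning (e.g., Wang et al. 2024). The quadratic scaling is familiar from Picard iteration for backward stochastic differential equations (Pardoux and Peng 1990). The auxiliary problem in Section 5 resembles the recursion for the randomized Littlestone dimension (Filmus et al. 2023).

For planning with a simulator on a general state space, exponential dependence on $H$ is unavoidable (Kearns et al. 2002). Belomestny (2026) shows that this persists for Lipschitz models of high dimension. Grill, Valko, and Munos (2016) give bounds in terms of the number of near-optimal nodes in the planning tree. Cetin, Chen, and Goldberg (2025) avoid the dependence on the horizon for packing problems with exogenous inputs. Beretti et al. (2026) obtain polynomial complexity for semilinear heat equations with regular data, which covers certain drift control problems. Their bound is better than ours in that setting, but it relies on regularity and Gaussian structure that we do not assume.

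Section 2 gives the model and a new weak duality lemma. Section 3 states the main result, Section 4 applies it to simulation, and Section 5 treats the choice of reformulation. Section 6 concludes. The remaining proofs are in Appendix A.

## 2. Problem Formulation and Basic Duality Results

### 2.1. The Primal DP

The state space $\mathbb X$ is countable, each state has at most $A$ feasible actions, and costs satisfy $0\le c(x,a)\le1$. The discount factor is $\delta\in[1/2,1)$, and $H:=1/(1-\delta)$. Accuracies satisfy $0<\varepsilon\le1$, and all constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

We use the absorption time formulation. The transition law $p(\cdot|x,a)$ puts mass $1-\delta$ on a costless absorbing state $x^a\notin\mathbb X$, and $\tau$ is the time of absorption. Policies may be randomized and may depend on the history. A policy $\alpha$ has cost $v_\alpha(x)=\mathbb E\sum_{t<\tau}c(x_t,a_t)$, and $v^\star$ is the optimal value function. We call $\alpha$ *$\Delta$-optimal from $x$* if $v_\alpha(x)\le v^\star(x)+\Delta$.

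Functions on $\mathbb X$ are bounded and are extended by zero at $x^a$. In particular, adding a constant changes a function only on $\mathbb X$. We write $\|\cdot\|$ for the supremum norm. For a transition law $\mu$ we write $\mu v(x,a):=\sum_y\mu(y|x,a)v(y)$, and we call the calculation of $pv$ a *backup*.

Suppose $\mu$ absorbs with probability at least $1/H$ in each period, and let $r$ be a bounded cost function. We write $\operatorname{val}(\mu,r)$ for the optimal value function of this DP. A function $v$ is a *subsolution* for $(\mu,r)$ if its *residual* $r+\mu v-v$ is nonnegative at every feasible state-action pair. The following facts are immediate from the Bellman equation.

- **(a)** Every subsolution is at most $\operatorname{val}(\mu,r)$, and the maximum of two subsolutions is a subsolution.
- **(b)** If $v$ has residual $\rho$, then $\operatorname{val}(\mu,r)-v=\operatorname{val}(\mu,\rho)$. Moreover, $v+f$ is a subsolution for $(\mu,r)$ if and only if $f$ is one for $(\mu,\rho)$.
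- **(c)** If $v$ is a subsolution and $\|w-v\|\le\xi$, then $w-2H\xi$ is a subsolution.

### 2.2. Reformulations and Their Divergence

A *reformulation* is another transition law $q(\cdot|x,a)$ on the same states that also absorbs with probability $1-\delta$. It is *uncontrolled* if it does not depend on $a$. Let
$$d(\mu,\nu):=\sum_y\big(\sqrt{\mu(y)}-\sqrt{\nu(y)}\big)^2$$
denote the squared Hellinger distance, which is jointly convex and at most 2. We assume that we can evaluate a function $h$ with
$$d\big(p(\cdot|x,a),q(\cdot|x,a)\big)\le h(x,a)\le2 .$$
The *divergence* of a policy $\alpha$ from state $x$ is
$$D_\alpha(x):=\mathbb E\sum_{t<\tau}h(x_t,a_t),$$
where states evolve according to $p$. It is never more than $2H$. If $h$ is the exact distance, then $D_\alpha(x)$ is at most the relative entropy between the true and reformulated laws of the trajectory. That relative entropy is the expected logarithm of the likelihood ratio in BH.

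### 2.3. Weak Duality without Likelihood Ratios

A small divergence does not make the likelihood ratio bounds of BH strong. With perfect information, their improvement over a subsolution with residual $r$ satisfies $W_t=\min_a\{r(x_t,a)+\varphi_t(a)W_{t+1}\}$, where $\varphi_t$ is the one-period likelihood ratio. Suppose two actions bias a fair coin in opposite directions, so that $\varphi_t=1\pm H^{-1/2}$. The divergence is at most one. Yet a decision maker who foresees the coin can always select the smaller ratio. The improvement is then at most $\sqrt H\|r\|$, although the gap may be $H\|r\|$.

The next lemma gives another way to move bounds between models. Let $M:=272$, and for $b>0$ define
$$\psi_b(z):=\frac78z+\frac{z^2}{16b}-\frac b{16}.$$
For $0\le z\le b$ we have $z-b/8\le\psi_b(z)\le z$.

**Lemma 2.1 (Weak Duality).** *Let $\mu$ and $\nu$ be transition laws such that, at every feasible $(x,a)$,*
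$$\nu(x^a|x,a)\ \ge\ M\,d\big(\mu(\cdot|x,a),\nu(\cdot|x,a)\big).$$
*Suppose $r\ge0$, and let $f$ be a subsolution for $(\mu,r)$ with $0\le f\le b$. Then $\psi_b(f)$ is a subsolution for $(\nu,r)$.*

*Proof.* By scaling, take $b=1$. Fix $(x,a)$ and put $e=d(\mu,\nu)$ and $\kappa=\nu(x^a)$, so that $17e\le\kappa/16$. The function $g(z)=7z/8+z^2/16$ is increasing and 1-Lipschitz on $[0,1]$, with $g(0)=0$. Let $F=g(f)$, and let $m$ and $s^2$ be the mean and variance of $f$ under $\mu$. Then $\mu F=g(m)+s^2/16$, and the variance of $F$ under $\mu$ is at most $s^2$.

Write $\nu-\mu=2\sqrt\mu(\sqrt\nu-\sqrt\mu)+(\sqrt\nu-\sqrt\mu)^2$. The Cauchy–Schwarz inequality gives
$$|\nu F-\mu F|=\Big|\sum_y\big(\nu(y)-\mu(y)\big)\big(F(y)-\mu F\big)\Big|\le2s\sqrt e+e\le\frac{s^2}{16}+17e .$$
Hence $\nu F\ge g(m)-\kappa/16$, and
$$\nu\psi_1(f)=\nu F-\frac{1-\kappa}{16}\ \ge\ g(m)-\frac1{16}.$$
Finally, $f(x)\le r(x,a)+m$ and $r\ge0$ imply $g(f(x))\le r(x,a)+g(m)$. Therefore $\psi_1(f(x))\le r(x,a)+\nu\psi_1(f)$. □

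The lemma loses a fixed fraction of the range of $f$. We will apply it only to the *gap* between a subsolution and the optimal value, so the loss shrinks with the gap.

## 3. Solving the Primal DP with a Reformulation

### 3.1. Interruptions

To create the absorption that Lemma 2.1 requires, put
$$\kappa:=\min\{1,Mh\},\qquad \bar p:=(1-\kappa)p+\kappa\mathbb 1_{x^a},\qquad\bar q:=(1-\kappa)q+\kappa\mathbb 1_{x^a}.$$
By convexity, $d(\bar p,\bar q)\le(1-\kappa)h\le\kappa/M$. Thus Lemma 2.1 applies to $\bar p$ and $\bar q$ in either order. A DP with transition law $\bar q$ is the reformulation with an additional discount factor $1-\kappa(x,a)$.

For a function $V$, let $\mathcal K(V)$ be the DP with transition law $\bar p$ and costs $c+\kappa\,pV$, and let $TV$ be its optimal value function. In this problem each transition is *interrupted* with probability $\kappa(x,a)$. After the first interruption we pay $V$ at the new state and stop. The operator $T$ is monotone and nonexpansive, and $Tv^\star=v^\star$.

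We use two conditions on a number $D\le2H$. The second implies the first.

- **(C)** Some optimal stationary policy $\alpha^\star$ has $D_{\alpha^\star}(x)\le D$ for every $x$.
- **(C$_\Delta$)** For every $x$, every policy that is $\Delta$-optimal from $x$ has $D_\alpha(x)\le D$.

Let $\Lambda:=D+2$ and $k:=\lceil4M\Lambda\rceil$.

**Lemma 3.1 (Interruptions).**

*(i) If (C) holds and $v^\star\le V\le v^\star+\zeta$, then $v^\star\le T^kV\le v^\star+\zeta/4$.*

*(ii) If $V$ is a subsolution of the primal DP, then so is $TV$. If also (C$_\Delta$) holds and $V\ge v^\star-\zeta$ with $\zeta\le\Delta$, then $T^kV\ge v^\star-\zeta/4$.*

The reason is that a policy with divergence $D$ is interrupted at most $MD$ times in expectation.

### 3.2. Rounds

It remains to calculate $TV$. Suppose $v$ is a subsolution of $\mathcal K(V)$ with $TV-v\le\eta$. A *round* has three steps.

1. Using the backups $pV$ and $pv$, form the residual $r=c+\kappa\,pV+(1-\kappa)\,pv-v$. Take any $\hat r\ge0$ with $r-\eta/(16H)\le\hat r\le r$.
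2. Find a subsolution $f\ge0$ for $(\bar q,\hat r)$ with $f\ge\operatorname{val}(\bar q,\hat r)-\eta/16$.
3. Replace $v$ by $v+\psi_{2\eta}(f)$.

The exact choices $\hat r=r$ and $f=\operatorname{val}(\bar q,r)$ are allowed. Only Step 1 uses the true transition law.

**Proposition 3.1 (One Round).** *In Step 2, $0\le\operatorname{val}(\bar q,\hat r)\le2\eta$. After the round, $v$ is a subsolution of $\mathcal K(V)$ with $TV-v\le\eta/2$.*

*Proof.* Let $u=TV-v=\operatorname{val}(\bar p,r)$, $\hat u=\operatorname{val}(\bar p,\hat r)$ and $Y=\operatorname{val}(\bar q,\hat r)$. Then $Y\ge0$, $0\le\hat u\le\eta$ and $\hat u\ge u-\eta/16$. We apply Lemma 2.1 three times.

Moving $Y$ from $\bar q$ to $\bar p$ with $b=\|Y\|$ gives $Y-\|Y\|/8\le\hat u$, so $\|Y\|\le8\eta/7$. (If $Y=0$ this is trivial.) Moving $\hat u$ from $\bar p$ to $\bar q$ with $b=\eta$ gives $Y\ge\hat u-\eta/8$. Finally, $0\le f\le Y\le2\eta$, so $\psi_{2\eta}(f)$ is a subsolution for $(\bar p,\hat r)$ and hence for $(\bar p,r)$.

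By fact (b), the new function is a subsolution of $\mathcal K(V)$. Its gap is
$$(u-\hat u)+(\hat u-Y)+(Y-f)+\big(f-\psi_{2\eta}(f)\big)\le\frac\eta{16}+\frac\eta8+\frac\eta{16}+\frac\eta4=\frac\eta2 .\qquad\square$$

### 3.3. The Number of Rounds

**Theorem 3.1 (Reformulations as Preconditioners).** *Let $q$ be any reformulation, and let $h$ and $D$ be given.*

*(i) Solution. If (C) holds, then $O(\Lambda\log\Lambda\,\log(H/\varepsilon))$ rounds produce a function $V$ with $v^\star\le V\le v^\star+\varepsilon$.*

*(ii) Certification. Given a subsolution $v_0$ of the primal DP, $O(\Lambda\log^2(H/\varepsilon))$ rounds produce a function $v$ that is a subsolution of the primal DP, whether or not $D$ is a valid bound. If $v^\star-v_0\le\Delta$ and (C$_\Delta$) holds, then $v\ge v^\star-\varepsilon$.*

Part (i) asks that the reformulation be accurate only along an optimal policy. It may be arbitrarily wrong about actions that this policy does not take. Without any knowledge of the optimal policy, we can use $D=H\|h\|$.

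Part (ii) serves the original purpose of reformulations. The function $v$ is a valid lower bound in every state, and by Proposition 4.1 of BH, any information relaxation with a penalty built from $v$ does at least as well. Under (C$_\Delta$) we have therefore constructed an $\varepsilon$-tight penalty. A better initial subsolution, such as one from a Lagrangian relaxation, reduces the set of policies that the reformulation must track.

The next result shows that for $D\ge1$ and large $H/\varepsilon$, part (i) is optimal up to the factor $\log\Lambda$. Note that rounds tolerate small errors in the backups.

**Proposition 3.2 (Backups Required).** *Fix $0<D\le2H$ and $\xi>0$. Consider an algorithm that knows $c$, $q$ and $h$ and has unlimited computing power, but accesses $p$ only by submitting functions $v$ and receiving all of $pv$ with error at most $\xi\|v\|$. Suppose it approximates $v^\star$ within $\varepsilon$ with probability $3/4$ whenever (C) holds. Then on some finite model with one action it uses at least $\lfloor(D/4)\log(H/(3\varepsilon))\rfloor$ backups.*

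## 4. Application to Simulation with Uncontrolled Formulations

We now suppose that $\mathbb X$ is too large to enumerate and that $q$ is uncontrolled. For example, $q$ may follow a heuristic policy, as in the queueing study of BH. A *call* is one sample from $p(\cdot|x,a)$ or $q(\cdot|x)$, or one evaluation of $c$ or $h$.

### 4.1. Perfect Information Bounds

Step 2 of a round can now be carried out with perfect information relaxations. Given costs $\rho\ge0$, simulate $x_0=x,x_1,\ldots,x_\tau$ from $q$ and solve the inner problem
$$W_\tau=0,\qquad W_t=\min_a\big\{\rho(x_t,a)+(1-\kappa(x_t,a))W_{t+1}\big\}.\tag{1}$$
This recursion has one state per period. Let $B(x):=\mathbb E[W_0]$.

**Lemma 4.1 (Quality of the Bound).** *The function $B$ is a subsolution for $(\bar q,\rho)$. If $Y=\operatorname{val}(\bar q,\rho)$ satisfies $\|Y\|\le g$ with $g>0$, then $B\ge Y^2/(16g)$. In particular, $Y-B\le15g/16$.*

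We can add $B$ to the current subsolution, recalculate the residual, and repeat. A fixed number of these passes completes Step 2.

### 4.2. Simulation Complexity

Each round is now a fixed number of conditional expectations, which we estimate by nested simulation.

**Theorem 4.1 (Simulation Complexity).** *Let $q$ be uncontrolled, and suppose (C) holds with $D$ known.*

*(i) For any $x$, we can estimate $v^\star(x)$ within $\varepsilon$ with probability $3/4$ using*
$$(AH/\varepsilon)^{O(\Lambda\log\Lambda\,\log(H/\varepsilon))}$$
*calls and arithmetic operations.*

*(ii) Let $A=2$, $\varepsilon=1$ and $4\le D\le\sqrt H$, with $H$ sufficiently large. Every algorithm with this guarantee needs $H^{\Omega(D\log H)}$ calls in the worst case. This holds even if $p$ is known and every policy has divergence at most $D$.*

Taking medians of repeated runs makes the failure probability as small as desired. As in Kearns et al. (2002), acting greedily on estimates with accuracy of order $\varepsilon/H$ then gives an $\varepsilon$-optimal policy, with a bound of the same form for each decision.

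### 4.3. Examples

*Drift and impulse control.* Let $s$ be a time step, let $1-\delta=\beta s$, and suppose that before absorption
$$x_{t+1}=F\big(x_t,\ w_{t+1}+\sqrt s\,\theta(x_t,a_t)\big).$$
Here $w_{t+1}$ is a standard normal vector of any dimension, and $F$ is any measurable map into $\mathbb X$. The state may record the whole path to finite precision. Setting $\theta=0$ gives an uncontrolled formulation, and we may take
$$h=2\big(1-e^{-s|\theta|^2/8}\big)\le s|\theta|^2/4 .$$
Thus $D\le\sup|\theta|^2/(4\beta)$ for every time step. When this ratio is fixed, Theorem 4.1 gives $(AH/\varepsilon)^{O(\log(H/\varepsilon))}$ calls for arbitrary bounded costs. We may also add actions with arbitrary effects and give them $h=2$. Each expected use of such an action by an optimal policy adds 2 to the divergence.

*Storage with price impact.* Let $x=(z,i)$, where the market state $z$ evolves as above with drift $\theta(z,i,a)$, and the next inventory level is a function of $(z,i,a)$ and the next market state. Setting $\theta=0$ while keeping the inventory dynamics gives a partially controlled formulation in the sense of BH, with the same bound on $D$. For a fixed ratio $\sup|\theta|^2/\beta$, Theorem 3.1 reduces the problem to $O(\log(H/\varepsilon))$ problems with an exogenous market.

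## 5. Choosing an Uncontrolled Formulation

Suppose now that no reformulation is given, but that a call can evaluate
$$d_x(a,b):=d\big(p(\cdot|x,a),p(\cdot|x,b)\big).$$
In the statements of this section, divergences are calculated with the exact distances.

Consider the *pair problem*. In state $x$ we choose two actions $a$ and $b$, possibly equal, and collect the reward $d_x(a,b)$. A fair coin then decides which action is applied. Let $U$ be the maximal expected total reward. It measures how much influence the decision maker has left.

**Proposition 5.1 (Following a Policy Is Nearly Best).** *Suppose some uncontrolled formulation gives every policy divergence at most $\Gamma$ from every state. Let $\alpha(x)$ maximize $pU(x,\cdot)$. Then the formulation $q(\cdot|x)=p(\cdot|x,\alpha(x))$ gives every policy divergence at most $4\Gamma$ from every state.*

*Proof.* Let $h^\circ$ denote the distances for the assumed formulation. By the triangle inequality for $\sqrt d$,
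$$d_x(a,b)\le2h^\circ(x,a)+2h^\circ(x,b).\tag{2}$$
A policy for the pair problem induces a randomized primal policy, so (2) gives $U\le4\Gamma$. For any action $a$, the Bellman inequality for the pair $(a,\alpha(x))$ gives
$$U(x)\ge d_x(a,\alpha(x))+\tfrac12\big(pU(x,a)+pU(x,\alpha(x))\big)\ge d_x(a,\alpha(x))+pU(x,a).$$
Summing along any policy bounds its divergence by $U(x)$. □

Thus the policy to follow is one that keeps the most options open, which need not be a policy with low cost.

Solving the pair problem seems to require the reformulation we are looking for. We avoid the circularity by doubling the horizon. A good formulation for one horizon is adequate for twice that horizon, and solving the pair problem there restores its quality. Charging for the residual of a subsolution restricts attention to near-optimal policies.

**Theorem 5.1 (Planning without a Given Reformulation).** *Suppose we can sample from $p$ and evaluate $c$, the distances $d_x(a,b)$, and the residual of a subsolution $v_0$. Let $\Delta\in[\varepsilon,H]$ and $\Gamma\in[1,2H]$ be known, with $v^\star-v_0\le\Delta$. Suppose some unknown uncontrolled formulation satisfies (C$_\Delta$) with bound $\Gamma$. Then we can estimate $v^\star(x)$ within $\varepsilon$ with probability $3/4$ using*
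$$(AH/\varepsilon)^{O(\Gamma\log(2\Gamma)\,\log^2(H/\varepsilon))}$$
*calls and arithmetic operations.*

The choice $v_0=0$ and $\Delta=H$ is always available. With a better subsolution, the exponent depends only on how far apart the trajectories of the $\Delta$-optimal policies can be.

## 6. Conclusion

We have shown that a reformulation can be used to solve a DP, and that the work is governed by the squared Hellinger distance accumulated along an optimal policy. The horizon enters the number of rounds only through a logarithm.

The results have limits. The constants are large, and we make no claim about practical performance. The method needs a valid bound $h$ on the model error. For reformulations that depend on actions, Theorem 3.1 is a reduction, and its total cost depends on the solver available for the reformulation.

It would be interesting to remove the factor $\log\Lambda$ between the upper and lower bounds, and to extend Section 5 to the choice of a partially controlled formulation.

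## A. Proofs

### A.1. Proofs for Section 3

**Proof of Lemma 3.1.** By backward induction, $T^kV$ is the optimal cost when we stop after the $k$th interrupted transition and pay $V$ at the new state. Let $N$ be the number of interruptions before absorption. Under any policy $\alpha$ we have $\mathbb E N=\mathbb E\sum_{t<\tau}\kappa(x_t,a_t)\le MD_\alpha(x)$. Hence $\mathbb P(N\ge k)\le1/4$ whenever $D_\alpha(x)\le D$.

(i) Monotonicity gives $T^kV\ge v^\star$. Following $\alpha^\star$ gives $T^kV(x)\le v^\star(x)+\zeta\,\mathbb P(N\ge k)\le v^\star(x)+\zeta/4$.

(ii) A primal subsolution $V$ is a subsolution of $\mathcal K(V)$, so $V\le TV$. For every action, therefore,
$$TV\le c+\kappa\,pV+(1-\kappa)\,p(TV)\le c+p(TV).$$
For the second claim, let $\alpha$ act optimally for $T^kV$ until the $k$th interruption and optimally for the primal DP afterward. This is a randomized primal policy, and
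$$v^\star(x)\le v_\alpha(x)\le T^kV(x)+\zeta\,\mathbb P(N\ge k).$$
Since $T^kV\le v^\star$, the policy $\alpha$ is $\zeta$-optimal from $x$. Thus (C$_\Delta$) gives $\mathbb P(N\ge k)\le1/4$. □

**Proof of Theorem 3.1.** (i) We work in epochs with scales $\zeta=H,H/2,H/4,\ldots$, and stop when $\zeta\le\varepsilon$. At the start of an epoch we have $v^\star\le V\le v^\star+\zeta$, and we have a subsolution $v$ of $\mathcal K(V)$ with $TV-v\le10\zeta$. Initially, $V=H$ and $v=0$ satisfy these conditions.

Put $\xi=\zeta/(4k)$. An epoch repeats the following step $k$ times. Run $\lceil\log_2(40k)\rceil$ rounds, starting with $\eta=10\zeta$ and halving $\eta$ each time. By Proposition 3.1, we then have $TV-\xi\le v\le TV$. Replace $(V,v)$ by
$$V'=v+\xi,\qquad v'=v-2\zeta .$$

Since $TV\le V'\le TV+\xi$, after $j$ steps the current function lies between $T^jV_0$ and $T^jV_0+j\xi$, where $V_0$ began the epoch. It therefore stays between $v^\star$ and $v^\star+2\zeta$. In particular $V'\ge V-2\zeta$, which makes $v'$ a subsolution of $\mathcal K(V')$. Its gap satisfies
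$$TV'-v'\le(v^\star+2\zeta)-(v^\star-\xi-2\zeta)\le5\zeta .$$
This is small enough for the next step, even if that step begins a new epoch. After $k$ steps, Lemma 3.1(i) gives $V\le v^\star+\zeta/4+k\xi=v^\star+\zeta/2$.

The total number of rounds is $k\lceil\log_2(40k)\rceil\lceil\log_2(H/\varepsilon)\rceil$. For later use, note that all functions and residuals above have norm $O(H)$, and that every round has $\eta\ge\varepsilon/(4k)$.

(ii) By fact (a) we may assume $v_0\ge0$. Let $K=k\lceil\log_2(2H/\varepsilon)\rceil$ and $\xi=\varepsilon/(6HK)$. If $0\le V\le H$, then zero is a subsolution of $\mathcal K(V)$ with gap at most $H$. Running $\lceil\log_2(H/\xi)\rceil$ rounds and taking the positive part gives a function with values in $[0,H]$ that is within $\xi$ of $TV$.

Repeating this $K$ times from $v_0$ gives a function $V_K$ within $K\xi$ of $T^Kv_0$. By Lemma 3.1(ii), $T^Kv_0$ is a subsolution. By fact (c), so is $v=V_K-2HK\xi$. Nothing so far uses the validity of $D$. Under the additional assumptions, Lemma 3.1(ii) gives $T^Kv_0\ge v^\star-\varepsilon/2$, and so $v\ge v^\star-\varepsilon/2-3HK\xi=v^\star-\varepsilon$. Since $k=O(H)$, we have $\log(H/\xi)=O(\log(H/\varepsilon))$, which gives the count. □

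**Proof of Proposition 3.2.** Let $n=\lfloor(D/4)\log(H/(3\varepsilon))\rfloor$, and assume $n\ge1$. Put $\gamma=D/(2H)$. There are layers $0,\ldots,n$, each with $S$ states, where $S$ is even. Independently in each layer, a uniformly random half of the states gets label 1 and the rest get label 0. The cost equals the label in layer $n$ and is zero elsewhere.

The following transitions are conditional on not absorbing. States in layer $n$ stay put. Any other state stays put with probability $1-\gamma$ and otherwise moves to the next layer. Under $p$ it moves to a uniformly chosen state with the same label, and under $q$ to a uniformly chosen state. We take $h=2\gamma$, so (C) holds. In layer 0 the value is zero for label 0. For label 1 it is
$$H\Big(\frac{\delta\gamma H}{1+\delta\gamma H}\Big)^n\ge He^{-4n/D}\ge3\varepsilon .$$

Answer the $j$th query with $pv$ on layers $i\ge n-j$ and with $qv$ on the other layers. By induction, the $j$th query is independent of the labels in layers $0,\ldots,n-j$. In each such layer, Hoeffding's inequality for sampling without replacement shows that the average of $v$ over either label class is within $\xi\|v\|$ of the layer average, except with probability $4e^{-S\xi^2/4}$. Hence the first $n-1$ answers are all legitimate, except with probability $4n^2e^{-S\xi^2/4}$. In the exceptional case we answer exactly.

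With the stated answers, the output after at most $n-1$ queries is independent of the labels in layer 0. At a fixed state of that layer it is therefore correct with probability at most $1/2+4n^2e^{-S\xi^2/4}$. This is less than $3/4$ for large $S$. □

### A.2. Proofs for Section 4

**Proof of Lemma 4.1.** For each action, $W_0\le\rho(x,a)+(1-\kappa(x,a))W_1$. Taking expectations shows that $B$ is a subsolution.

Write $Y_t=Y(x_t)$ and $G_t=qY(x_t)$, and let $S_t(w)=\min_a\{\rho(x_t,a)+(1-\kappa(x_t,a))w\}$. This function is concave, nondecreasing and 1-Lipschitz, with $S_t(0)\ge0$ and $S_t(G_t)=Y_t$. Let $\theta_t=\min\{1,Y_t/G_t\}$, with $\theta_t=1$ if $G_t=0$. Put $e_t=Y_t-\theta_tG_t\ge0$.

For $w\ge G_t$, monotonicity gives $S_t(w)\ge Y_t$. For $0\le w<G_t$, the Lipschitz property gives $S_t(w)\ge Y_t-(G_t-w)$, and concavity gives $S_t(w)\ge wY_t/G_t$. Together these yield
$$W_t=S_t(W_{t+1})\ge\min\{Y_t,\ e_t+\theta_tW_{t+1}\}.$$
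Let $\Theta_t=\prod_{s<t}\theta_s$ and $Z_t=\sum_{s<t}\Theta_se_s+\Theta_tY_t$ for $t\le\tau$. Iterating the last inequality and using $W_\tau=Y_\tau=0$, we obtain $W_0\ge\min_{t\le\tau}Z_t$.

The process $Z$, stopped at $\tau$, is a nonnegative martingale with $Z_0=Y_0$. It is dominated by the integrable variable $g(\tau+1)$. The conditional expectation of $\sum_{s\le t<\tau}\Theta_te_t$ at time $s$ is therefore $\Theta_sY_s\le g$, and
$$\mathbb E Z_\tau^2\le2\,\mathbb E\sum_{s<\tau}\Theta_se_s\sum_{s\le t<\tau}\Theta_te_t\le2gY_0 .$$

Assume $Y_0>0$, and let $E$ be the event that $\min_{t\le\tau}Z_t>Y_0/2$. Stop $Z$ at $\tau$ or when it first falls to $Y_0/2$ or below, whichever comes first. Optional stopping gives
$$Y_0\le Y_0/2+\mathbb E[Z_\tau\mathbb 1_E]\le Y_0/2+\sqrt{2gY_0\,\mathbb P(E)}.$$
Thus $\mathbb P(E)\ge Y_0/(8g)$ and $B(x)\ge Y_0^2/(16g)$. The last claim follows because $z-z^2/(16g)$ is increasing on $[0,g]$. □

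We next account for sampling error. A *scheme* with $N$ stages and branching $n\ge2$ specifies functions $g_1,\ldots,g_N$ on countable sets. Each $g_i$ must lie everywhere within a given tolerance of a target determined by $g_1,\ldots,g_{i-1}$. A sequence that meets these requirements is *valid*. For each $i$ and argument $z$, the scheme provides a randomized routine that makes at most $n$ calls, counting evaluations of earlier functions. If the earlier functions are valid, the routine's output is within tolerance with probability at least $3/4$.

**Lemma A.1 (Nested Simulation).** *For any $z$, we can use $(nN)^{O(N)}$ calls to produce a number that, with probability at least $3/4$, equals $g_N(z)$ for some valid sequence.*

*Proof.* Replace each routine by the median of $\ell$ repetitions, which fails with probability at most $e^{-\ell/8}$. Give each pair $(i,z)$ an independent random seed. Evaluate pairs recursively as they are requested, and store the results. This takes at most $(2n\ell)^N$ calls.

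For the analysis, define a valid sequence by induction on $i$. At every $z$, run the routine with the seed of $(i,z)$ and the valid functions already defined. If the result is outside the tolerance, call $(i,z)$ *bad* and substitute the target. If the actual computation requests no bad pair, it agrees with this sequence, by induction on the order in which evaluations finish.

Fix $i$ and condition on the seeds of all other stages. Whether $(i,z)$ is bad then depends only on its own seed. The identity of each new request at stage $i$ depends only on the seeds of earlier requests at that stage. So each new request is bad with conditional probability at most $e^{-\ell/8}$. The total failure probability is at most $N(2n\ell)^Ne^{-\ell/8}$, which is below $1/4$ when $\ell$ is a large enough multiple of $N\log(nN)$. □

**Proof of Theorem 4.1.** (i) We implement the rounds of Theorem 3.1(i) as a scheme. A nonnegative residual $r$ can be approximated from below in one stage: if $\|g-r\|\le\xi/2$, then $\hat r=(g-\xi/2)^+$ satisfies $\max\{0,r-\xi\}\le\hat r\le r$. This handles Step 1.

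For Step 2, let $Y=\operatorname{val}(\bar q,\hat r)$ and $\xi=\eta/(2048H)$. Begin with the subsolution $f=0$, whose gap is at most $2\eta$ by Proposition 3.1. Given a subsolution $f$ with $Y-f\le g$, a pass uses two stages. The first approximates the residual of $f$ from below within $\xi$, giving $\rho\ge0$. The second approximates, within $\xi$, the function $B$ defined by (1) for the costs $\rho$. Call the result $\hat B$.

By Lemma 4.1 and facts (b) and (c), $f'=f+\hat B-2H\xi$ is a subsolution. Since $Y-f-H\xi\le\operatorname{val}(\bar q,\rho)\le g$, Lemma 4.1 also gives
$$Y-f'\le\tfrac{15}{16}g+4H\xi .$$
After 70 passes the gap is at most $2\eta(15/16)^{70}+64H\xi\le\eta/16$. Taking the positive part of $f$ completes Step 2.

The scheme has $N=O(\Lambda\log\Lambda\log(H/\varepsilon))$ stages, and every valid sequence yields a function within $\varepsilon$ of $v^\star$. All residuals have norm $O(H)$, and all tolerances are at least $(\varepsilon/H)^{O(1)}$. Each target is either a one-period expectation or the expectation of (1). Truncating (1) after $L$ periods changes its mean by at most $\delta^LH\|\rho\|$, so $L=O(H\log(H/\varepsilon))$ suffices. By Chebyshev's inequality, sample averages give routines with branching $n=(AH/\varepsilon)^{O(1)}$ and as many arithmetic operations. Lemma A.1 completes the proof.

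(ii) Let $m=\lfloor H\rfloor$, $\gamma=2/D$ and $n=\lfloor(D/8)\log H\rfloor$. The states are the binary strings of length at most $m$, together with a sink. The following transitions are conditional on not absorbing. The sink and the strings of length $m$ stay put. At a shorter string, action 0 appends a zero. Action 1 appends a one with probability $1-\gamma$ and leads to the sink otherwise.

Let $q$ follow action 0. Take $h=2$ for action 1 at strings shorter than $m$, and $h=0$ elsewhere. Any policy uses action 1 at such strings at most $1/\gamma$ times in expectation, so its divergence is at most $D$.

In the base model every cost is 1, and the value at the empty string is $H$. For each string $y$ of length $m$ with $n$ ones, an alternative model sets the cost at $y$ to zero. This lowers the value by
$$H\delta^m(1-\gamma)^n\ge\tfrac14He^{-2\gamma n}\ge\tfrac14\sqrt H>2 .$$
An algorithm behaves identically in the two models until it evaluates the cost at $y$. To succeed with probability $3/4$ in both, it must make that evaluation with probability at least $1/2$ in the base model. Summing over $y$, its expected number of calls is at least $\frac12\binom mn\ge\frac12(m/n)^n=H^{\Omega(D\log H)}$. □

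### A.3. Proof of Theorem 5.1

Let $r$ be the residual of $v_0$, so that $0\le r\le2H$, and put $\lambda=8\Gamma/\Delta$. Let $J=\lceil\log_2H\rceil$. For $j=0,\ldots,J$ define
$$H_j=\min\{2^j,H\},\qquad\delta_j=1-1/H_j,\qquad p_j=(\delta_j/\delta)\,p\ \text{ on }\mathbb X,$$
with the remaining mass of $p_j$ on $x^a$. Under $p_j$ the expected absorption time is $H_j$, and $p_J=p$.

*A bound for all policies.* Consider any policy and initial state under $p_j$, and let $R=\mathbb E\sum_{t<\tau}r(x_t,a_t)$. Let $h^\circ$ denote the distances for the assumed formulation. We claim that
$$\mathbb E\sum_{t<\tau}h^\circ(x_t,a_t)\le\Gamma(1+R/\Delta).\tag{3}$$
Run the policy in the primal DP, and after each transition switch permanently to an optimal policy with probability $1-\delta_j/\delta$. Before the switch, states evolve according to $p_j$. The cost of the resulting policy is $v_0$ plus its expected total residual, so it exceeds $v^\star$ by at most $R+\Delta$. Now use this policy with probability $\Delta/(R+\Delta)$, and use an optimal policy otherwise. The mixture is $\Delta$-optimal from the initial state, and (C$_\Delta$) gives (3).

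*The pair problems.* Pair problem $j$ has actions $(a,b)$, transition law $\frac12(p_j(\cdot|x,a)+p_j(\cdot|x,b))$, and reward
$$d_x(a,b)-\tfrac\lambda2\big(r(x,a)+r(x,b)\big).$$
Let $U_j$ be its optimal value function. By (2) and (3), a pair policy with expected total residual $R$ earns at most
$$4\Gamma(1+R/\Delta)-\lambda R=4\Gamma-\lambda R/2 .$$
Choosing both actions according to an optimal primal policy earns at least $-\lambda\Delta=-8\Gamma$. Hence $-8\Gamma\le U_j\le4\Gamma$, and an optimal pair policy has $\lambda R\le24\Gamma$ from every state.

*Doubling the horizon.* Let $G_j=p_jU_j-\lambda r$, and let $\alpha_j(x)$ maximize $G_j(x,\cdot)$ to within $2\Gamma/H$. The Bellman inequality for the pair $(a,\alpha_j(x))$ gives
$$U_j(x)\ge d_x(a,\alpha_j(x))+G_j(x,a)-\Gamma/H .$$
Let $i=\min\{j+1,J\}$. Since $H_i\le2H_j$, we have $\delta_i-\delta_j\le1/H_i$, and so $p_iU_j\le p_jU_j+4\Gamma/H_i$. Therefore
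$$d_x(a,\alpha_j(x))\le U_j(x)-p_iU_j(x,a)+\lambda r(x,a)+5\Gamma/H_i .$$
Summing along any policy under $p_i$ yields
$$\mathbb E\sum_{t<\tau}d_{x_t}(a_t,\alpha_j(x_t))\le9\Gamma+\lambda R.\tag{4}$$

*The algorithm.* Since $G_0=-\lambda r$, we can evaluate $\alpha_0$ directly. Given $\alpha_j$ with $j<J$, use the uncontrolled formulation $p_{j+1}(\cdot|x,\alpha_j(x))$ for pair problem $j+1$. By convexity, a valid error bound for the action $(a,b)$ is
$$h=\tfrac12\big(d_x(a,\alpha_j(x))+d_x(b,\alpha_j(x))\big).$$
By (4), condition (C) holds for this problem with $D=\min\{33\Gamma,2H_{j+1}\}$.

The rewards are bounded in absolute value by $(H/\varepsilon)^{O(1)}$, and absorption does not depend on actions. An affine change therefore turns them into costs in $[0,1]$ without changing the optimal policies. The scheme in the proof of Theorem 4.1(i) then approximates $U_{j+1}$ within $\Gamma/(2H)$ in $O(\Gamma\log(2\Gamma)\log(H/\varepsilon))$ stages. One more stage approximates $G_{j+1}$ within $\Gamma/H$, and maximizing this approximation defines $\alpha_{j+1}$.

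Finally, an optimal primal policy has $R\le\Delta$. By (4) with $j=J$, the formulation $p(\cdot|x,\alpha_J(x))$ satisfies (C) for the primal DP with $D=\min\{17\Gamma,2H\}$. A last use of the same scheme approximates $v^\star$ within $\varepsilon$.

Joining these schemes gives one with $O(\Gamma\log(2\Gamma)\log^2(H/\varepsilon))$ stages and branching $(AH/\varepsilon)^{O(1)}$. Lemma A.1 completes the proof. □
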